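# On the limits of finite expected runtime for constrained multiple testing with bounded error

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a Bonferroni test whose p-values are accessible only through Monte Carlo simulation. It is known that all but two of its decisions can be computed with bounded error in finite expected time. This article determines how far that result extends when the reported rejections must satisfy constraints, and any procedure meeting them may be used. It assumes independent simulations, an error bound below 1/4, and p-values whose joint density is bounded, and bounded away from zero near the threshold.

If logically impossible Bonferroni outcomes must be replaced by possible ones, the result survives exactly when a simplicial complex of possible outcomes is simply connected. This gives the exact number of decisions that must stay open for rankings, for linear dose–response hypotheses and for pairwise equalities among at least five treatments. For general constraints, finiteness of the optimal expected runtime is undecidable, and its finite values admit no computable bound in the number of hypotheses. Both statements hold even if the procedure may only withdraw Bonferroni rejections.

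*Keywords:* bounded error; finite expected runtime; logically related hypotheses; lower bound; multiple testing; undecidability.

## 1 Introduction

Consider $m$ hypotheses whose p-values cannot be evaluated but can be simulated, as in bootstrap and permutation testing. The algorithms of Gandy (2009) and Gandy and Hahn (2014, 2016) return, with probability at least $1-\epsilon$, only decisions that a given procedure would take on the exact p-values. A complete answer typically needs an infinite expected number of simulations.

Hahn (2018) asks what can be achieved in finite expected time, and finds two regimes. At a Bonferroni threshold, for independent p-values with a bounded density, all but two hypotheses can be decided; see also Gandy and Rubin-Delanchy (2013, Theorem 2.1). For step-up and step-down procedures none can, because all decisions may hinge on one pivotal p-value. Extensions to other applications are left there to a case-by-case analysis.

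Many applications do not report the Bonferroni outcome as it stands. Decisions on logically related hypotheses should be compatible with each other (Lehmann, 1957; see also Shaffer, 1986), and redundant discoveries are often filtered out (Katsevich et al., 2023). Such requirements leave a choice among many procedures, and one may hope that a good choice keeps the expected runtime finite.

Under the assumptions of Section 1.1, this article proves three main results. The lower bounds hold for all permitted procedures and all adaptive algorithms.

First, finite expected runtime is equivalent to the solvability of a labelling problem on the two-dimensional faces of a cube. For logically related hypotheses, this becomes a condition on the loops of a simplicial complex (Section 2).

Second, the condition gives exact answers for classical families. A ranking of treatments forces three open decisions, and pairwise equalities among $k\ge5$ treatments force $k-1$. Linear dose–response hypotheses force all $m$, although no p-value need be pivotal (Section 2).

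Third, no algorithm can replace the case-by-case analysis. It is undecidable whether all but two decisions can be obtained in finite expected time. When they can, no computable function of $m$ bounds the optimal expected number of simulations (Section 3).

Other work on simulation cost considers different guarantees. Zhang et al. (2019) recover the Benjamini–Hochberg outcome on p-values of finite resolution. Hopkins et al. (2024) bound the cost of making two runs with a shared seed agree on all but a few coins. Dixon et al. (2023) and Chen et al. (2026) use Sperner-type arguments to bound the list size and sample size needed to estimate coin biases.

The closest precedent for the topology is in distributed computing. There, Sperner's lemma rules out set agreement (Herlihy and Shavit, 1999), and loops make the solvability of tasks undecidable (Herlihy and Rajsbaum, 1997; Gafni and Koutsoupias, 1999). Rybicki and Verbitsky (2026) relate agreement on a complex under $t$ crashes to its $(t-1)$-connectivity. The idea of encoding a fundamental group in the permitted outputs is taken from that literature. The new step is to show that such an obstruction follows from integrability of the runtime alone, for randomised algorithms that may err. The restriction to a generic two-dimensional skeleton is borrowed from the theory of Sobolev maps (White, 1988).

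### 1.1 Nearby conflicting outcomes require a long runtime

Fix $m\ge3$, a threshold $\alpha\in(0,1)$ and an error bound $\epsilon\in(0,1/4)$. An *outcome* is a set of rejected hypotheses, identified with a vertex of $\{0,1\}^m$. The Bonferroni outcome is $B(p)=\{i:p_i\le\alpha\}$. The *spread* of a set of outcomes is the number of coordinates in which they do not all agree.

A *procedure* is a measurable map $\varphi:[0,1]^m\to\{0,1\}^m$. A simulation for hypothesis $i$ is a Bernoulli($p_i$) variable, and all simulations are independent given $p$. An *$s$-algorithm* for $\varphi$ draws simulations adaptively, possibly using extra randomness. After a total of $\tau$ simulations it returns decisions on at least $m-s$ hypotheses. For every $p$ it must satisfy
$$
\mathbb P_p\big(\tau<\infty\text{ and some returned decision differs from }\varphi(p)\big)\le\epsilon .
$$
Put $\lambda=\min(\alpha,1-\alpha)/4$ and $J=[\alpha-2\lambda,\alpha+2\lambda]^m$. The expected runtime $\mathbb E(\tau)$ is the average of $\mathbb E_p(\tau)$ over a random $p$. The following is assumed throughout.

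**Condition 1.** The vector $p$ has a density which is at most $U<\infty$ on $[0,1]^m$ and at least $\kappa>0$ on $J$.

All lower bounds start from a change of measure in the manner of Wald (1945) and Kaufmann et al. (2016).

**Lemma 1.** *Let $p,q^1,\dots,q^4\in J$ satisfy $\|q^j-p\|_\infty\le\delta$. If $\varphi(q^1),\dots,\varphi(q^4)$ have spread greater than $s$, then every $s$-algorithm for $\varphi$ satisfies*
$$
\mathbb E_p(\tau)\ge 2\lambda(1/4-\epsilon)^2\,\delta^{-2}.
$$

*Proof.* Assume $\mathbb E_p(\tau)<\infty$. Any output decides a hypothesis on which the four outcomes disagree, so it contradicts one of them. Hence for some $q=q^j$, the event $A$ of stopping and contradicting $\varphi(q)$ has $a=\mathbb P_p(A)\ge1/4$ and $b=\mathbb P_q(A)\le\epsilon$.

Let $\Lambda$ be the log-likelihood ratio of $p$ against $q$ at time $\tau$, and write $\mathrm{kl}$ for the Bernoulli relative entropy. Since
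$$
\mathrm{kl}(p_i,q_i)\le\frac{(p_i-q_i)^2}{q_i(1-q_i)}\le\frac{\delta^2}{\lambda},
$$
Wald's identity gives $\mathbb E_p(\Lambda)\le\delta^2\mathbb E_p(\tau)/\lambda$. Moreover, $\mathbb E_p(e^{-\Lambda};A)=b$ and $\mathbb E_p(e^{-\Lambda};A^c)\le1-b$. Jensen's inequality on $A$ and on $A^c$, followed by Pinsker's inequality, gives $\mathbb E_p(\Lambda)\ge\mathrm{kl}(a,b)\ge2(1/4-\epsilon)^2$. ∎

The inverse squared distance from a point is locally integrable in three dimensions but not in two. This is why two-dimensional slices of the parameter space determine whether $\mathbb E(\tau)$ can be finite.

## 2 Constrained Bonferroni-type testing in finite expected time

A *reporting rule* $\mathcal L$ assigns to each outcome $x$ a non-empty set $\mathcal L(x)$ of outcomes that may be reported in its place. A procedure *obeys* $\mathcal L$ if $\varphi(p)\in\mathcal L(B(p))$ for all $p$. Its choice within $\mathcal L(B(p))$ may depend on $p$ in any way. Define
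$$
T_s(\mathcal L)=\inf\mathbb E(\tau),
$$
where the infimum runs over all procedures obeying $\mathcal L$ and all their $s$-algorithms. It is non-increasing in $s$. Two classes of rules are of particular interest.

1. In a *pruning rule*, every $y\in\mathcal L(x)$ is a subset of $x$. Every procedure obeying it inherits the familywise error control of the Bonferroni test.
2. Let $\mathcal F\subseteq\{0,1\}^m$ be the non-empty family of logically possible sets of false hypotheses. The *compatibility rule* $\mathcal L_{\mathcal F}$ has $\mathcal L_{\mathcal F}(x)=\{x\}$ for $x\in\mathcal F$ and $\mathcal L_{\mathcal F}(x)=\mathcal F$ otherwise. A procedure obeying it never reports a contradiction, and it is entirely correct whenever the Bonferroni test is. Familywise error control is not imposed here; imposing it could only increase $T_s$.

Let $S$ be the union of the two-dimensional faces of $[0,1]^m$. For odd $N$, cut each face into $N^2$ equal squares, called *cells*, and let $G_N$ be the set of their corners. For $v\in G_N$, let $[v]=\{i:v_i>1/2\}$ be the nearest vertex of the cube.

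An *$s$-labelling* is a map $\psi:G_N\to\{0,1\}^m$ such that $\psi(v)\in\mathcal L([v])$ for all $v$, and the four labels of each cell have spread at most $s$. Let $N_s(\mathcal L)$ be the least odd $N$ for which one exists, with $N_s(\mathcal L)=\infty$ if there is none.

**Theorem 1.** *Under Condition 1, for every rule $\mathcal L$ and every $s\ge0$,*
$$
c\,\log\big(N_s(\mathcal L)/4\big)\le T_s(\mathcal L)\le C\,N_s(\mathcal L)^3,
$$
*where $c=\frac\kappa2(1/4-\epsilon)^2(\lambda/4)^m$ and $C<\infty$ depends only on $m,U,\epsilon$. In particular, $T_s(\mathcal L)<\infty$ if and only if an $s$-labelling exists.*

The proofs for this section are in the Appendix. For the plain Bonferroni rule $\mathcal L(x)=\{x\}$, the labels must be $\psi(v)=[v]$. The largest spread of a cell is then two, which recovers the known result.

For compatibility rules the criterion is topological. Let $K_s=K_s(\mathcal F)$ be the simplicial complex on the vertex set $\mathcal F$ whose simplices are the subsets of spread at most $s$. Thus $K_1$ is the graph joining possible outcomes that differ in one decision, and $K_1\subseteq K_2\subseteq\cdots$.

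**Theorem 2.** *Under Condition 1 and for $s\ge2$, $T_s(\mathcal L_{\mathcal F})<\infty$ if and only if $K_s$ is connected and every closed edge path in $K_2$ is contractible in $K_s$. In particular, all but two decisions can be obtained in finite expected time if and only if $K_2$ is simply connected.*

These criteria give exact answers in the following cases.

**Theorem 3.** *Assume Condition 1 and let $s\ge2$.*

1. *(One lead discovery.) Suppose that exactly one of the Bonferroni rejections must be reported if there are any, and none otherwise. Then $T_s<\infty$ if and only if $s\ge3$.*
2. *(One-sided linear hypotheses.) Let the hypotheses be $\ell_i(\theta)\le0$ for $\theta\in\mathbb R^d$, where the zero sets of the affine functions $\ell_i$ are distinct hyperplanes, not all parallel. Let $\mathcal F$ consist of the sets $\{i:\ell_i(\theta)>0\}$ with $\theta$ on none of the hyperplanes. Let $r$ be the largest number of these hyperplanes containing a common affine subspace of codimension two. Then $T_s(\mathcal L_{\mathcal F})<\infty$ if and only if $s\ge r$.*
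3. *(Pairwise equalities.) Let the hypotheses be $\mu_i=\mu_j$ for $1\le i<j\le k$, with $k\ge5$, so that $\mathcal F$ corresponds to the partitions of $\{1,\dots,k\}$. Then $T_s(\mathcal L_{\mathcal F})<\infty$ if and only if $s\ge k-1$.*

For a ranking of $k\ge3$ treatments by the hypotheses $\mu_i\le\mu_j$, $i<j$, part 2 applies with $r=3$. For the hypotheses $\theta_0+\theta_1d_i\le0$ at $m$ distinct doses $d_i$, all the lines pass through the origin, so $r=m$. In that case no procedure obeying the compatibility rule yields even one decision in finite expected time.

The mechanism differs from the pivotal p-value of Hahn (2018, Section 3). The graph $K_1$ is connected in part 2, and this has the following consequence.

**Proposition 1.** *Assume Condition 1 and that $K_1(\mathcal F)$ is connected. Then some procedure obeying $\mathcal L_{\mathcal F}$ has spread at most one on a neighbourhood of every $p$ with at most one coordinate equal to $\alpha$. This procedure has a $1$-algorithm with $\mathbb P(\tau>t)=O(t^{-1}\log t)$.*

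In the dose–response example, therefore, $m-1$ decisions are available with $\mathbb E(\tau^\gamma)<\infty$ for all $0<\gamma<1$, yet none is available with $\mathbb E(\tau)<\infty$.

## 3 Extension to general rules: no computable criterion or bound

A rule is a finite table. By Theorem 1, this table and $s$ alone determine whether $T_s$ is finite. Nevertheless, the answer cannot be computed from them.

**Theorem 4.** *Under Condition 1, each of the following holds within the class of compatibility rules, and also within the class of pruning rules.*

1. *For each fixed $s\ge2$, no computer program decides from $\mathcal L$ whether $T_s(\mathcal L)<\infty$.*
2. *For each $\delta\in(0,1)$, no computer program distinguishes the rules with $T_2<\infty$ from the rules with $T_s=\infty$ for all $s\le m^{1-\delta}$.*
3. *Let the p-values be independent and uniform. Fix $s\ge2$, $\epsilon\in(0,1/4)$ and $\alpha_0\in(0,1)$, and let $\alpha=\alpha_0/m$. For every computable $g:\mathbb N\to\mathbb N$ there are infinitely many $m$ for which some rule on $m$ hypotheses satisfies $g(m)<T_s(\mathcal L)<\infty$.*

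Part 3 counts simulations only. It applies to algorithms that are tailored to the rule and have unlimited computing power.

The proof uses the theorem of Adian (1955) and Rabin (1958) that no program decides whether a finite presentation defines the trivial group. By triangulating presentation complexes, no program decides whether a finite connected simplicial complex of dimension at most two is simply connected.

**Lemma 2.** *Let $\Delta$ be a connected simplicial complex of dimension at most two on the vertices $1,\dots,k$, and let $s\ge2$. From $\Delta$ and $s$ one can compute a compatibility rule on $3sk$ hypotheses and a pruning rule on $6sk$ hypotheses. For both rules, $T_2<\infty$ if $\Delta$ is simply connected, and $T_s=\infty$ otherwise.*

*Proof.* Define
$$
Q=\big\{u\in[0,1]^k:\ \max_iu_i=1,\ \{i:u_i>0\}\in\Delta\big\}.
$$
This is a union of faces of $[0,1]^k$ of dimension at most two. The map $u\mapsto u/\sum_iu_i$ is a homeomorphism from $Q$ onto $\Delta$.

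Put $n=3s$ and subdivide $Q$ by the grid of mesh $1/n$. Encode each grid point of $Q$ in $\{0,1\}^{nk}$ by writing a coordinate $j/n$ as $j$ ones followed by $n-j$ zeros. Let $\mathcal F$ be the set of these codes. Hamming distance between codes is $n$ times $\ell_1$ distance between points.

Take two grid points at Hamming distance one or two, and a coordinate in which they differ. The difference is less than one, so for one of the points this coordinate lies in $(0,1)$. That point can move one step towards the other without leaving the smallest face of the cube containing it, and this face lies in $Q$. Two facts follow. The graph $K_1$ is the grid graph of $Q$, so it is connected. Every other edge of $K_2$ forms a triangle of $K_2$ with two edges of $K_1$.

Suppose that $Q$ is simply connected. A closed edge path in $K_2$ is homotopic in $K_2$ to one in $K_1$. That path can be contracted across grid squares of $Q$, and the corners of each grid square form a simplex of $K_2$. Theorem 2 gives $T_2(\mathcal L_{\mathcal F})<\infty$.

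Conversely, suppose that $T_s(\mathcal L_{\mathcal F})<\infty$. Map $K_s$ linearly into $[0,1]^k$, and then apply
$$
\eta(t)=\min\{1,\max\{0,3t-1\}\}
$$
to each coordinate. The linear image of a simplex lies within sup-distance $s/n=1/3$ of any one of its vertices $u$. Hence $\eta$ sends it into the smallest face containing $u$, and the composite is a continuous map $K_s\to Q$. Since $\eta$ preserves every face, the restriction of this map to $K_1$ is homotopic to the inclusion of the grid graph in $Q$. By Theorem 2, closed paths of $K_1$ are contractible in $K_s$, and hence in $Q$. Thus $Q$ is simply connected.

For the pruning rule, take two blocks of $nk$ hypotheses and set
$$
\mathcal L'(x,x')=\big\{(\emptyset,\,y\cap x'):y\in\mathcal L_{\mathcal F}(x)\big\}.
$$
Restricting an $s$-labelling for $\mathcal L'$ to the points whose second block is $(1,\dots,1)$ gives an $s$-labelling for $\mathcal L_{\mathcal F}$. By Theorem 1, $T_s(\mathcal L')<\infty$ therefore implies that $\Delta$ is simply connected.

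If $\Delta$ is simply connected, Lemma 3 in the Appendix provides a $2$-labelling $\psi$ for $\mathcal L_{\mathcal F}$ that changes at most one coordinate per step along edges of the cube. Put $\psi'(v,v')=(\emptyset,\psi(v)\cap[v'])$. A cell has two, one or none of its directions in the first block. Its labels then have spread at most $2+0$, $1+1$ or $0+2$, respectively. So $\psi'$ is a $2$-labelling and $T_2(\mathcal L')<\infty$. ∎

*Proof of Theorem 4.* Part 1 follows directly from Lemma 2. For part 2, decrease $\delta$ to a positive rational number and apply Lemma 2 with $s$ so large that $s\ge(6sk)^{1-\delta}$.

Suppose that part 3 fails for some $g$. There are finitely many rules for each $m$. After changing finitely many values of $g$, every rule in the class therefore has $T_s\le g(m)$ or $T_s=\infty$. The constant $c$ of Theorem 1 is at least a positive computable function $c_0(m)$. Hence every rule in the class has
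$$
N_s\le4\exp\{g(m)/c_0(m)\}\qquad\text{or}\qquad N_s=\infty .
$$
A finite search through the labellings up to this size would decide whether $T_s<\infty$, contradicting part 1. ∎

## 4 Conclusions

The guarantee of all but two decisions extends to a reporting rule exactly when the rule has a $2$-labelling. Avoiding pivotal p-values is not sufficient, because a loop of possible outcomes can force infinite expected runtime for every permitted procedure. The obstruction can be computed for the classical families of Theorem 3. By Theorem 4, there is no effective criterion or runtime bound that covers all rules, even among rules that preserve familywise error control.

The rules in Theorem 4 are constructed for the proof and are not claimed to arise in practice. The lower bounds use independent simulations, $\epsilon<1/4$ and a joint density. They do not cover p-values tied together by deterministic relations, such as those computed from one fitted dose–response line. The gap between $\log N_s$ and $N_s^3$ in Theorem 1 also remains open.

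## A Appendix

Two standard facts are used (Hatcher, 2002). Simple connectivity includes path connectivity.

- Every loop in a cell complex is homotopic to a closed edge path, and the fundamental group depends only on the cells of dimension at most two. In particular, $S$ is simply connected.
- A continuous map from a subcomplex of a two-dimensional cell complex into a simply connected space extends to the whole complex. For a one-dimensional complex, a path-connected target suffices.

### A.1 An auxiliary lemma

**Lemma 3.** *Let $s\ge2$. Suppose that $K_s$ is connected and that every closed edge path in $K_2$ is contractible in $K_s$. Then $\mathcal L_{\mathcal F}$ has an $s$-labelling. If $K_1$ is connected, the labelling can be chosen so that neighbouring grid points on an edge of the cube have labels differing in at most one coordinate.*

*Proof.* Let $Y$ be $K_2$ with a cone attached over its graph of vertices and edges. Then $Y$ is simply connected. By assumption, the inclusion of this graph in $K_s$ is homotopic to a constant. So the inclusion $K_2\subseteq K_s$ extends to a continuous map $Y\to K_s$.

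Cut each face of $S$ into four quarters. The set
$$
X=\{v\in S:\|v-x\|_\infty\le1/2\text{ for some }x\in\mathcal F\}
$$
is a subcomplex of this subdivision. For $v\in X$, give each $x\in\mathcal F$ the weight $\prod_i(1-|v_i-x_i|)$. These weights sum to at most one, and they vanish outside the smallest face containing $v$. The weight of $x$ is at least $1/4$ if $\|v-x\|_\infty\le1/2$. After normalisation they are the barycentric coordinates of a continuous map $X\to K_2$.

Extend this map to $S\to Y$ and compose with $Y\to K_s$. Call the result $f$. Choose an odd $N$ such that each barycentric coordinate of $f$ varies by less than $2^{-m}$ on each cell. Set $\psi(v)=[v]$ if $[v]\in\mathcal F$. Otherwise let $\psi(v)$ be a vertex of largest weight in $f(v)$.

In both cases $\psi(v)$ has weight at least $2^{-m}$ in $f(v)$. All four labels of a cell therefore have positive weight at any one of its corners. They form a simplex of $K_s$, as required.

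If $K_1$ is connected, note that the initial map sends the points of $X$ on edges of the cube into $K_1$. Extend it first over all edges of the cube with values in $K_1$, and then continue as above. Two neighbouring labels on such an edge then have positive weight at one point of $K_1$, so they differ in at most one coordinate. ∎

### A.2 Proof of Theorem 1

*Lower bound.* Let $\varphi$ obey $\mathcal L$ and have an $s$-algorithm with $\mathbb E(\tau)<\infty$. Write $t(p)=\mathbb E_p(\tau)$. For $z\in[\lambda,2\lambda]^m$, define $e_z:S\to J$ by
$$
e_z(v)_i=\alpha+z_i(1-2v_i).
$$
This map is $4\lambda$-Lipschitz in the sup norm, and $B(e_z(v))=[v]$ for $v\in G_N$.

Let $z$ be uniform on $[\lambda,2\lambda]^m$, and let $v$ be independent and uniform on a two-dimensional face $R$. The coordinates of $e_z(v)$ are then independent, each with density at most $1/\lambda$. There are at most $4^m$ faces. By Condition 1 and Fubini's theorem, some $z$ satisfies
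$$
\sum_R\int_Rt(e_z(v))\,dv\le M:=\kappa^{-1}(4/\lambda)^m\,\mathbb E(\tau).\tag{1}
$$
Fix this $z$. For odd $N\ge3$, put $\psi(v)=\varphi(e_z(v))$ on $G_N$. Then $\psi(v)\in\mathcal L([v])$.

Suppose that a cell in a face $R$ has labels of spread greater than $s$, and let $w$ be one of its corners. For any $v\in R$, apply Lemma 1 to $e_z(v)$ and the images of the four corners, with $\delta=4\lambda(\|v-w\|_\infty+1/N)$. Since $\lambda\le1/8$, this gives
$$
t(e_z(v))\ge(1/4-\epsilon)^2\,(\|v-w\|_\infty+1/N)^{-2}.
$$
The face $R$ contains a square of side $1/2$ with corner $w$. Hence (1) implies
$$
\frac{M}{(1/4-\epsilon)^2}\ge\int_0^{1/2}\frac{2u\,du}{(u+1/N)^2}\ge\int_{1/N}^{1/2}\frac{du}{2u}=\frac12\log\frac N2 .
$$
Consequently, $\psi$ is an $s$-labelling for every odd $N>N_0:=2\exp\{2M/(1/4-\epsilon)^2\}$. Thus $N_s\le N_0+2\le2N_0$, which rearranges to $\mathbb E(\tau)\ge c\log(N_s/4)$.

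*Upper bound.* Let $\psi$ be an $s$-labelling on $G_N$. Let $D(p)$ be the third smallest of the numbers $|p_i-\alpha|$. For $D(p)>0$, define
$$
\rho_i(p)=\frac12+\frac{\alpha-p_i}{2\max\{|\alpha-p_i|,D(p)\}} .
$$
At most two coordinates of $\rho(p)$ lie in $(0,1)$, so $\rho(p)\in S$. Round each coordinate to the nearest multiple of $1/N$, with ties rounded upwards, to obtain $v(p)\in G_N$. Since $N$ is odd, $[v(p)]=B(p)$. For $D(p)=0$, put $v(p)=B(p)$. The procedure $\varphi(p)=\psi(v(p))$ obeys $\mathcal L$.

It has the following stability property: if $D(p)>0$, then
$$
\big\{\varphi(q):\|q-p\|_\infty\le D(p)/(4N)\big\}\ \text{ has spread at most }s.\tag{2}
$$
To see this, put $\delta=D(p)/(4N)$. The function $D$ is $1$-Lipschitz in the sup norm. The function $(u,D)\mapsto u/\max(|u|,D)$ is $1/D_0$-Lipschitz in each argument on $\{D\ge D_0\}$. Hence, for $q$ as in (2),
$$
|\rho_i(q)-\rho_i(p)|\le\frac{\delta}{D(p)-\delta}=\frac1{4N-1}<\frac1{2N}.
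$$
Coordinates with $\rho_i(p)\in\{0,1\}$ therefore round to the same value for all such $q$. Each remaining coordinate rounds to at most two adjacent values. All the points $v(q)$ are thus corners of one cell, which proves (2).

The algorithm and its analysis now follow the confidence-interval approach of Hahn (2018). In round $n$, draw one more simulation for each hypothesis. Form the box in $[0,1]^m$ centred at the empirical means with half-width
$$
w_n=\sqrt{\log(4mn^2/\epsilon)/(2n)} .
$$
Stop once the values of $\varphi$ on the box have spread at most $s$, and return the decisions that are constant on the box.

By the inequality of Hoeffding (1963), the box in round $n$ misses $p$ with probability at most $2me^{-2nw_n^2}=\epsilon/(2n^2)$. These probabilities sum to less than $\epsilon$, so this is an $s$-algorithm. By (2), it has stopped by round $n$ if that box contains $p$ and $D(p)\ge8Nw_n$. Condition 1 gives $\mathbb P(D<u)\le m^3U(2u)^3$, and therefore
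$$
\mathbb P(\tau>mn)\le\frac{\epsilon}{2n^2}+m^3U(16Nw_n)^3.\tag{3}
$$
Since $\sum_nw_n^3<\infty$, summation gives $\mathbb E(\tau)\le CN^3$. ∎

### A.3 Proof of Theorem 2

Sufficiency follows from Lemma 3 and Theorem 1.

For necessity, Theorem 1 provides an $s$-labelling $\psi$ on some $G_N$. The labels of each cell form a simplex of $K_s$, so bilinear interpolation defines a continuous map $f:S\to K_s$. It satisfies $f(x)=x$ for all $x\in\mathcal F$. Since $S$ is connected, so is $K_s$.

Let $xy$ be an edge of $K_2$. The segment from $x$ to $y$ lies in $S$ and passes through the grid points $x+(j/N)(y-x)$, $0\le j\le N$. The rule forces their labels to be $x$ for $j<N/2$ and $y$ for $j>N/2$. The piece between two consecutive points lies in one cell, so $f$ maps it into one simplex. The image of the segment is therefore homotopic, with fixed ends, to the edge $xy$.

Every closed edge path in $K_2$ is thus homotopic in $K_s$ to the image of a loop in $S$. Since $S$ is simply connected, the path is contractible in $K_s$. ∎

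### A.4 Proof of Theorem 3

*Part 1.* Take $N=1$, $\psi(\emptyset)=\emptyset$ and $\psi(x)=\{\min x\}$ otherwise. On a face with free coordinates $i,j$, the labels involve only $i$, $j$ and the first fixed coordinate equal to one, if there is one. So $\psi$ is a $3$-labelling.

Conversely, consider any labelling on the three squares
$$
\{v:\max(v_1,v_2,v_3)=1,\ v_i=0\text{ for }i>3\}.
$$
They form a topological triangle with sides $\{v_i=0\}$, $i=1,2,3$. Every grid point there has a label $\{i\}$ with $v_i>1/2$, so $\{i\}$ never occurs on the side $\{v_i=0\}$. Cut each cell along a diagonal. By Sperner's lemma, some small triangle carries all three labels, and these have spread three. Theorem 1 completes the proof.

*Part 2.* The elements of $\mathcal F$ correspond to the open convex regions cut out by the hyperplanes. A generic segment between two regions crosses exactly the hyperplanes separating them, one at a time. Hence $K_1$ is connected, and every other edge of $K_2$ forms a triangle of $K_2$ with two edges of $K_1$.

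Let $s\ge r$. Represent a closed path in $K_1$ by a polygon in general position, and shrink it linearly towards a generic point. The swept triangles avoid all intersections of hyperplanes of codimension at least three. They meet the intersections of codimension two in finitely many points.

During the shrinking, the sequence of visited regions changes in only two ways. A step and its reversal may be inserted or deleted. Or the path may be rerouted among the regions around a point of a codimension-two intersection. Those regions have spread at most $r$ and so form a simplex of $K_s$. The path is therefore contractible in $K_s$, and Theorem 2 gives $T_s<\infty$.

Now let $2\le s<r$. Take $r$ hyperplanes through a common subspace of codimension two. They cut $\mathbb R^d$ into $2r$ wedges, numbered cyclically. Send every region in wedge $j$ to the point $(\cos(\pi j/r),\sin(\pi j/r))$, and extend linearly over $K_s$.

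The regions of a simplex of $K_s$ lie on the same side of at least one of the $r$ hyperplanes. They therefore lie in $r$ consecutive wedges, and the convex hull of their images avoids the origin. This defines a continuous map $K_s\to\mathbb R^2\setminus\{0\}$. A small circle around a generic point of the subspace gives a closed path in $K_1$ whose image winds once around the origin. This path is not contractible in $K_s$, so $T_s=\infty$.

*Part 3.* The one-block partition differs from every other partition in at least $k-1$ pairs. So $K_s$ is disconnected for $s<k-1$. Moving one element into a block of its own changes at most $k-1$ pairs, so $K_{k-1}$ is connected.

Altering a block of size at least four changes at least three pairs. Along a closed edge path in $K_2$, these blocks are therefore fixed, and every other element always lies in a block of size at most three.

Choose one such element and make it a singleton in every partition on the path. This does not increase distances, so the result is again a closed path in $K_2$. The ends of an edge and their two images have spread at most $2+2=4$, so the two paths are homotopic in $K_4$. Repeating this for all such elements gives a constant path. Since $k-1\ge4$, Theorem 2 applies. ∎

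### A.5 Proof of Proposition 1

Label only the grid points on the edges of the cube. Fix $x_0\in\mathcal F$ and a large odd $N$. On an edge with both ends in $\mathcal F$, use the labels $[v]$. On an edge with neither end in $\mathcal F$, use $x_0$. If exactly one end $x$ lies in $\mathcal F$, use $x$ on its half of the edge. On the other half, follow a path in $K_1$ from $x$ to $x_0$, repeating labels as needed. Neighbouring labels then differ in at most one coordinate.

Repeat the upper bound of Section A.2 with $D(p)$ defined as the second smallest of the numbers $|p_i-\alpha|$. Then $\rho(p)$ lies on an edge of the cube, and (2) holds with $s=1$. Since now $\mathbb P(D<u)\le m^2U(2u)^2$, the bound (3) becomes
$$
\mathbb P(\tau>mn)\le\frac{\epsilon}{2n^2}+m^2U(16Nw_n)^2=O(n^{-1}\log n).
$$
∎

## References

Adian, S. (1955). Algorithmic unsolvability of problems of recognition of certain properties of groups. *Dokl Akad Nauk SSSR*, 103:533–535.

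Chen, M., Bastan, A., Pavan, A., and Vinodchandran, N. (2026). The price of list replicability: Tight bounds for bias estimation. *arXiv:2611.04532*.

Dixon, P., Pavan, A., Vander Woude, J., and Vinodchandran, N. (2023). List and certificate complexities in replicable learning. *arXiv:2304.02240*.

Gafni, E. and Koutsoupias, E. (1999). Three-processor tasks are undecidable. *SIAM J Comput*, 28(3):970–983.

Gandy, A. (2009). Sequential implementation of Monte Carlo tests with uniformly bounded resampling risk. *J Am Stat Assoc*, 104(488):1504–1511.

Gandy, A. and Hahn, G. (2014). MMCTest – a safe algorithm for implementing multiple Monte Carlo tests. *Scand J Stat*, 41(4):1083–1101.

Gandy, A. and Hahn, G. (2016). A framework for Monte Carlo based multiple testing. *Scand J Stat*, 43(4):1046–1063.

Gandy, A. and Rubin-Delanchy, P. (2013). An algorithm to compute the power of Monte Carlo tests with guaranteed precision. *Ann Stat*, 41(1):125–142.

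Hahn, G. (2018). On the expected runtime of multiple testing algorithms with bounded error. *arXiv:1807.10801*.

Hatcher, A. (2002). *Algebraic Topology*. Cambridge University Press.

Herlihy, M. and Rajsbaum, S. (1997). The decidability of distributed decision tasks. *Proc 29th ACM STOC*, 589–598.

Herlihy, M. and Shavit, N. (1999). The topological structure of asynchronous computability. *J ACM*, 46(6):858–923.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J Am Stat Assoc*, 58(301):13–30.

Hopkins, M., Impagliazzo, R., Kane, D., Liu, S., and Ye, C. (2024). Replicability in high dimensional statistics. *arXiv:2406.02628*.

Katsevich, E., Sabatti, C., and Bogomolov, M. (2023). Filtering the rejection set while preserving false discovery rate control. *J Am Stat Assoc*, 118(541):165–176.

Kaufmann, E., Cappé, O., and Garivier, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J Mach Learn Res*, 17(1):1–42.

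Lehmann, E. (1957). A theory of some multiple decision problems, I. *Ann Math Statist*, 28(1):1–25.

Rabin, M. (1958). Recursive unsolvability of group theoretic problems. *Ann Math*, 67(1):172–194.

Rybicki, J. and Verbitsky, Y. (2026). Solvability of approximate agreement on graphs and simplicial complexes. *arXiv:2606.24666*.

Shaffer, J. (1986). Modified sequentially rejective multiple test procedures. *J Am Stat Assoc*, 81(395):826–831.

Wald, A. (1945). Sequential tests of statistical hypotheses. *Ann Math Statist*, 16(2):117–186.

White, B. (1988). Homotopy classes in Sobolev spaces and the existence of energy minimizing maps. *Acta Math*, 160:1–17.

Zhang, M., Zou, J., and Tse, D. (2019). Adaptive Monte Carlo multiple testing via multi-armed bandits. *arXiv:1902.00197*.
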